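# PHASE RETRIEVAL WITH SUB-GAUSSIAN MEASUREMENTS: THE SHARP COST OF A FOURTH MOMENT CLOSE TO ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real phase retrieval when the measurement matrix has i.i.d. entries $a$ with mean zero, variance one, sub-Gaussian norm at most $K$ and fourth moment $\tau$. Known guarantees multiply the dimension $n$ by a factor that blows up as $\tau\downarrow1$. We show that the true cost is additive. For $1<\tau\le2$, the number of measurements needed to determine all signals is, in the worst case over such laws, of order
$$n+\frac{K^4\log^2(eK/(\tau-1))}{\tau-1}\log n .$$
For fixed $K$, this is $O(n)$ exactly when $\tau-1\gtrsim(\log n)^3/n$, and an algorithm based on linear programming attains this order. PhaseLift does not. If $K$ is fixed and $\gamma=\mathbb E(|a|-1)^2$ tends to zero with $\gamma\ge n^{-1+\varepsilon}$, then PhaseLift has a sharp threshold at $n/\gamma$ measurements for recovering all signals.

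**Keywords.** Lower bounds; Phase retrieval; PhaseLift; Sample complexity; Sub-Gaussian measurements.

## 1. INTRODUCTION

**1.1. Problem setting.** Let $A\in\mathbb R^{m\times n}$, $n\ge2$, have rows $a_j^\top$ and entries $a_{ji}$. The task is to recover $x\in\mathbb R^n$, up to sign, from
$$y=|Ax|^2=\mathcal A(xx^\top),\qquad \mathcal A(Z):=(a_j^\top Za_j)_{j=1}^m .$$
Throughout, the entries of $A$ are independent copies of a real random variable $a$ with $\mathbb Ea=0$ and $\mathbb Ea^2=1$. Its law may depend on $n$.

**Definition 1.1.** For $K\ge1$, the class $\mathcal S(K,\tau)$ consists of the laws with $\mathbb Ea^4=\tau$ and $\sup_{p\ge1}p^{-1/2}(\mathbb E|a|^p)^{1/p}\le K$.

**Definition 1.2.** The matrix $A$ is *injective* if $|Ax|=|Az|$ implies $z=\pm x$. Let $m(a,n)$ be the least $m$ for which $A$ is injective with probability at least $1/2$. Put $M(n,K,\tau)=\sup_{a\in\mathcal S(K,\tau)}m(a,n)$.

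Li and Xia [1] prove that truncated Riemannian gradient descent (TRGrad) recovers $x$ from $O(n)$ such measurements when $\tau>1$. At $\tau=1$ the entries are signs, and $e_1,e_2$ give the same data. We determine how close to this boundary an $O(n)$ guarantee can be pushed, by any method.

**1.2. Notations.** With $a'$ an independent copy of $a$, set
$$\beta=\tau-1,\qquad \Lambda=\frac{K^4\log^2(eK/\beta)}{\beta},\qquad q=\mathbb P(|a|\ne|a'|),\qquad \gamma=\mathbb E(|a|-1)^2 .$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The off-diagonal part of $Z$ is $Z^\circ=Z-\operatorname{Diag}Z$. Positive constants $c,C$ may change from line to line.

In Sections 5.4, 5.5 and 6.3, constants may depend on $K$ and $\varepsilon$. There, *w.o.p.* means with probability at least $1-n^{-D}$ for every fixed $D$ and all large $n$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\eta\zeta$ w.o.p. for every fixed $\eta>0$. We also use the norm $[w]=\|w\|_\infty+\|w\|_2/\sqrt n$.

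**1.3. Our contributions.**

(i) For $1<\tau\le2$, we prove $M(n,K,\tau)\asymp n+\Lambda\log n$ with absolute constants. For fixed $K$, we find the leading constant when the second term dominates.

(ii) We give an algorithm with the following property. For $m\ge C_Kn$, with high probability, it recovers every signal provided that $A$ is injective. Hence it attains the order in (i) for fixed $K$.

(iii) We find the sharp threshold of PhaseLift when $K$ is fixed and $n^{-1+\varepsilon}\le\gamma\to0$. It can exceed the optimal sample size by a factor of nearly $n$.

**1.4. Related works.** Recovery from $O(n)$ sub-Gaussian measurements was studied in [2, 3]. Gao, Liu and Wang [4] analyzed a nonconvex method, and [1] removed the logarithmic factors from their sample size. Krahmer and Liu [5] allow $\tau=1$ but restrict the signals.

The closest explicit bound for all signals is due to Krahmer and Stöger [6, Theorem 3]: PhaseLift succeeds if $m\gtrsim K^{20}\beta^{-5/2}n$. They leave the optimal dependence on $K$ and $\beta$ open. Huang and Li [7] obtain multiplicative bounds for heavy-tailed complex entries and leave the same question open. Abdalla, de Dios Pont, Ramos and Taylor [8] show that $\mathbb E|a|$ governs $L^2$ stability at the population level.

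Several of our tools are borrowed.

- Lemma 6.1 combines decoupling as in [9] with the small-ball method [10].
- Quadratic convergence of iterated $\ell_1$ regression appears in [11], and regression on tangent spaces in [12]. We add a pivot coordinate, which removes the need for a well-conditioned tangent space.
- Lemma 6.3 adapts the barrier method [13], with the regularity shifts of Chafaï and Tikhomirov [14], to weights of both signs.
- Lemma 6.5 is a golfing argument in the sense of Gross [15].

Proposition 5.1 is a version of ellipsoid fitting with prescribed unequal values. For equal values the threshold is of order $n^2$ and is now known sharply [16, 17]. Maillard and Kunisky [18] give replica predictions for points with fluctuating norms.

## 2. PIVOTED TANGENT SPACE ALGORITHM

For a subspace $U\subset\mathbb R^n$, let $P^\perp$ be the projection onto $U^\perp$, and put
$$T_U=\{Z=Z^\top:P^\perp ZP^\perp=0\}.$$
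If $U$ is a line, this is the tangent space used by TRGrad. That space can be almost degenerate: at $e_1+e_2$ it contains $e_1e_1^\top-e_2e_2^\top$, which $\mathcal A$ barely sees when $\tau$ is near $1$. We therefore add a coordinate vector to $U$ and postpone the determination of that coordinate to the last step.

**Algorithm 1.**

1. **Input:** $A$, $y\ne0$, a level $R$ and an iteration count $L$.
2. **Initial:** With $\bar y=\frac1m\sum_jy_j$, set
$$G=\frac1{2m}\Big(\sum_j\min\{y_j/\bar y,R\}\,a_ja_j^\top\Big)^{\circ}.$$
Start $n+1$ branches. In branch $0$, let $z_0$ be a unit top eigenvector of $G$. In branch $i\ge1$, let $z_0=Ge_i$.
3. **Loop:** For $l=0,\dots,L$, put $p_l=z_l$ in branch $0$ and $p_l=e_i$ in branch $i$. Compute
$$U_l=\operatorname{span}\{p_l,z_l\},\qquad B_l\in\arg\min_{Z\in T_{U_l}}\|\mathcal A(Z)-y\|_1,\qquad z_{l+1}=B_lp_l .$$
Normalize $z_{l+1}$ if it is nonzero.
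4. **Output:** In each branch, minimize $\|\mathcal A(Z)-y\|_1$ over symmetric $Z$ with range in $U_L$. Replace the minimizer by a Frobenius-nearest positive semidefinite matrix of rank at most one. Return the candidate $Z_L$ with the smallest $\ell_1$ residual.

Each iteration solves $n+1$ linear programs with $O(m+n)$ variables and constraints. This cost is polynomial, though much higher than that of a TRGrad step.

## 3. MAIN RESULTS

The first theorem identifies the only obstruction to injectivity. It does not need sub-Gaussian tails.

**Theorem 3.1.** *(A single law)* Suppose $\mathbb Ea^4\le\tau_0$. The following hold with constants depending only on $\tau_0$.

(i) If $m\ge Cn$, then outside an event of probability $e^{-cm}$, $A$ is injective if and only if no two of its columns have the same entrywise absolute values.

(ii) For every $m$, $\mathbb P(A\text{ is injective})\le20\,n^{-1}(1-q)^{-m/2}$. For $m\ge Cn$,
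$$\mathbb P(A\text{ is not injective})\le\tfrac12n^2(1-q)^m+e^{-cm}.$$

Consequently $m(a,n)\asymp n+(\log n)/q$.

**Theorem 3.2.** *(Optimal sample complexity)* For $K\ge1$ and $1<\tau\le2$,
$$M(n,K,\tau)\asymp n+\Lambda\log n$$
with absolute constants. For fixed $K$ and $n\to\infty$, we have $M=O(n)$ if and only if $\beta\gtrsim(\log n)^3/n$. If instead $\beta=o((\log n)^3/n)$, then
$$M(n,K,\tau)=(4e^2+o(1))\,K^4\,\frac{\log^2(1/\beta)}{\beta}\log n .$$

To state the algorithmic result, define
$$\alpha=\min\{m^{-1}\|\mathcal A(Z)\|_1:\ Z=Z^\top,\ \operatorname{rank}Z\le2,\ \|Z\|_F=1\}.$$
An indefinite matrix of rank two has the form $xx^\top-zz^\top$, and a nonzero semidefinite matrix in $\ker\mathcal A$ yields a kernel vector of $A$. Hence $\alpha>0$ exactly when $A$ is injective.

**Theorem 3.3.** *(Convergence)* For each $K$ there are $R,C_K,c_K$ such that the following hold for every $\tau$, every $a\in\mathcal S(K,\tau)$ and $m\ge C_Kn$.

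(i) Outside an event of probability $e^{-c_Km}$, if $A$ is injective, then for all $x\ne0$ and all $L$,
$$\|Z_L-xx^\top\|_F\le68\,\alpha^{-2}\,2^{-2^L}\|x\|_2^2 .$$

(ii) Suppose also that $1<\tau\le2$ and $m\ge C\Lambda\log n$. Then $\alpha\ge c_Km^{-3/2}$ with probability at least $1-e^{-c_Km}-e^{-cm/\Lambda}$. Here $c,C$ are absolute.

Under (ii), relative accuracy $\epsilon$ therefore takes $O_K(\log\log(m/\epsilon))$ iterations.

PhaseLift searches for $X\succeq0$ with $\mathcal A(X)=y$, with or without trace minimization. The next theorem covers both forms.

**Theorem 3.4.** *(Threshold of PhaseLift)* Fix $K\ge1$ and $0<\varepsilon\le1/2$, and let $a\in\mathcal S(K,\tau)$. The following hold with probability tending to one as $n\to\infty$, uniformly over the law.

(i) If $m\le\min\{(1-\varepsilon)n/\gamma,\ n^{2-\varepsilon}\}$, then some $X\succeq0$ with $\operatorname{tr}X<1$ satisfies $\mathcal A(X)=\mathcal A(e_1e_1^\top)$.

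(ii) If $\gamma\ge n^{-1+\varepsilon}$ and $m\ge\max\{(1+\varepsilon)n/\gamma,\ C_{K,\varepsilon}n\}$, then for every $x$ the only $X\succeq0$ with $\mathcal A(X)=\mathcal A(xx^\top)$ is $xx^\top$.

Since $\gamma\le\beta$, Theorems 3.3 and 3.4 give a separation.

**Corollary 3.1.** Fix $K$ and $0<\varepsilon\le1/2$, and let $\tau=1+n^{-1+\varepsilon}$. For every law in $\mathcal S(K,\tau)$, with probability tending to one, Algorithm 1 recovers all signals from $C_Kn$ measurements, while PhaseLift fails at $e_1$ with $\lfloor n^{2-\varepsilon}/2\rfloor$ measurements.

## 4. EXAMPLES

**4.1. An extremal law.** Let $0<\beta\le1$, and put
$$h=\log(eK/\beta),\qquad T=2eK^2h-1,\qquad p=\frac{\beta}{\beta+T^2}.$$
Take $a$ symmetric, with $a^2=1+T$ with probability $p$ and $a^2=1-\beta/T$ otherwise. Then $\mathbb Ea^2=1$ and $\mathbb Ea^4=1+\beta$.

We check the sub-Gaussian norm. Since $T\ge4K^2$, we have $pe^h\le eK/T^2\le1/2$. Also $(2eh/k)^{k/2}\le e^h$ for all $k>0$. Thus, for $k\ge2$,
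$$\mathbb E|a|^k\le1+p(2eK^2h)^{k/2}\le1+\tfrac12(K^2k)^{k/2}\le(K^2k)^{k/2}.$$
The range $1\le k\le2$ follows from $\mathbb Ea^2=1$. So $a\in\mathcal S(K,1+\beta)$, and
$$q=2p(1-p)\le2\beta/T^2. \tag{4.1}$$

**4.2. Consequences for TRGrad.** The signals $e_1$ and $e_2$ give identical data with probability $(1-q)^m$. Every method therefore fails on one of them with probability at least $(1-q)^m/2$. By (4.1), the constants written $C_K,c_K$ in [1, Theorem 3.3] cannot both be independent of $\tau$.

The truncation level of TRGrad must depend on $\tau$ as well. Take the law above, $x=z=e_1+e_2$, and $W=e_1e_1^\top-e_2e_2^\top$. Every row with $a_j^\top Wa_j\ne0$ has $|a_j^\top z|\ge\sqrt{1+T}-1$. If $R<(\sqrt{1+T}-1)/\sqrt2$, TRGrad discards all these rows. The truncated restricted isometry property of [1] then fails for every $m$. In particular, this happens for the level $R=3\sqrt\tau$ used in the experiments of [1], once $\beta$ is small.

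## 5. PROOFS

**5.1. Proof of Theorem 3.1.** For $i\ne k$, let $\mathcal E_{ik}$ be the event that every row has $|a_{ji}|>|a_{jk}|$ or $a_{ji}=a_{jk}=0$. By Cauchy–Schwarz, $p_0:=\mathbb P(a=0)\le1-1/\tau_0$. Since $q\le1-p_0^2$,
$$\mathbb P(\mathcal E_{ik})=(q/2+p_0^2)^m\le(1-1/(2\tau_0))^m .$$
Outside an event of probability $e^{-cm}$, no $\mathcal E_{ik}$ occurs and the conclusion of Lemma 6.1 holds. In particular, no column is zero.

Suppose that $A$ is not injective. Then some $Z=xx^\top-zz^\top\ne0$ lies in $\ker\mathcal A$. By Lemma 6.1, $Z$ is diagonal, so it has at most two nonzero entries. As no column is zero, there are $i\ne k$ and $\rho>0$ with $|a_{ji}|=\rho|a_{jk}|$ for all $j$. If $\rho\ne1$, then $\mathcal E_{ik}$ or $\mathcal E_{ki}$ occurs. Hence $\rho=1$. The converse is immediate. This proves (i), and a union bound gives the second estimate in (ii).

Let $S$ count the pairs of columns with equal absolute values, and put $\pi=(1-q)^m$. Then $\mathbb ES\ge n^2\pi/4$. Three given columns agree in absolute value with probability at most $\pi^{3/2}$, because $\ell_3$ norms are at most $\ell_2$ norms. So $\operatorname{Var}S\le\mathbb ES+n^3\pi^{3/2}$, and
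$$\mathbb P(S=0)\le\frac4{n^2\pi}+\frac{16}{n\sqrt\pi}.$$
This gives the first estimate in (ii), which is trivial when $n\sqrt\pi<1$.

Injectivity also requires $m\ge n$, and has probability at most $1-\pi\le mq$. Altogether,
$$\max\Big\{n,\ \frac1{2q},\ \frac{2\log n-8}{-\log(1-q)}\Big\}\le m(a,n)\le1+\max\Big\{Cn,\ \frac{2\log n+1}q\Big\}. \tag{5.1}$$
The last assertion follows, since the term $n$ dominates when $q\ge1/2$. ∎

**5.2. Proof of Theorem 3.2.** Let $a\in\mathcal S(K,\tau)$ and $\xi=a^2-a'^2$. For $0\le t\le\sqrt\beta$, put $q_t=\mathbb P(|\xi|>t)$. We have $\mathbb E\xi^2=2\beta$ and, for $r\ge1$,
$$\mathbb E|\xi|^{2r}\le2\,\mathbb E|a|^{4r}\le2(4rK^2)^{2r}.$$
Hölder's inequality with $r=\max\{1,\frac12\log(2/q_t)\}$ gives
$$2\beta-t^2\le\mathbb E\xi^2\mathbf 1_{\{|\xi|>t\}}\le16K^4r^2q_t(2/q_t)^{1/r}\le4e^2K^4q_t\max\{2,\log(2/q_t)\}^2. \tag{5.2}$$
The right side is at most $CK^4\sqrt{q_t}$, so $\log(2/q_t)\le C\log(eK/\beta)$. Substituting this into (5.2) yields
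$$q\ge q_{\sqrt\beta}\ge c/\Lambda. \tag{5.3}$$
By (4.1), the law of Section 4.1 has $q\le C/\Lambda$. Theorem 3.1 with $\tau_0=2$ now gives the order of $M$, and hence the criterion for $M=O(n)$.

Fix $K$ and let $\beta\to0$. By (5.3), $\log(2/q)\le(1+o(1))\log(1/\beta)$. Then (5.2) with $t=0$, together with (4.1), gives
$$\inf_{a\in\mathcal S(K,\tau)}q=(1+o(1))\frac{\beta}{2e^2K^4\log^2(1/\beta)} .$$
If $\beta=o((\log n)^3/n)$, then $\Lambda\log n/n\to\infty$, and (5.1) gives the stated constant. ∎

**5.3. Proof of Theorem 3.3.** By homogeneity, assume $\|x\|_2=1$, and put $X=xx^\top$. Work on the events of Lemma 6.1, with $\tau_0=16K^4$, and of Lemma 6.2. In particular,
$$\|\mathcal A(Z)\|_1\le2m\|Z\|_*\quad\text{for all symmetric }Z. \tag{5.4}$$
Let $c_0$ be the constant of Lemma 6.1. Put $C_0=2/c_0$, $C_1=2C_0+4$ and $\mu=1/(4C_1)$.

*Initialization.* In Lemma 6.2 we have $|\bar y-1|\le\delta$. So $\min\{y_j/\bar y,R\}$ is within a factor $1\pm2\delta$ of $\min\{y_j,R\}$. Since $\|Z^\circ\|\le2\|Z\|$, a small enough $\delta=\delta(K)$ ensures
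$$\|G-X^\circ\|\le\mu^3 .$$

*One step.* Let $d_l=\operatorname{dist}(x,U_l)$. The matrix $X-P^\perp XP^\perp$ lies in $T_{U_l}$, and its residual is at most $2md_l^2$ by (5.4). Hence $\|\mathcal A(B_l-X)\|_1\le2md_l^2$. As $B_l-X$ has rank at most $5$, Lemma 6.1 gives
$$\|(B_l-X)^\circ\|_F\le C_0d_l^2. \tag{5.5}$$

*Case 1: $|x_i|\ge\mu$ for some $i$.* Use branch $i$. Modulo $e_i$, the vector $B_le_i$ equals $x_ix$ up to an error of norm $C_0d_l^2$. Thus $d_{l+1}\le(C_1/\mu)d_l^2$. In the same way $d_0\le\mu^2\le\mu/(2C_1)$.

*Case 2: $\|x\|_\infty<\mu$.* Use branch $0$. Here $\|G-X\|\le2\mu^2$. So $\langle z_0,x\rangle^2\ge1-4\mu^2$, that is, $d_0\le1/(2C_1)$.

Suppose $d_l\le1/8$. Then $\|z_l\|_\infty\le\mu+\sqrt2d_l\le1/2$. Write
$$W:=B_l-X+P^\perp XP^\perp=z_lw^\top+wz_l^\top .$$
We have $\|W\|_F^2\ge2\|w\|_2^2$ and $\|\operatorname{Diag}W\|_F^2\le\|w\|_2^2$. By (5.5),
$$\|W\|_F\le\sqrt2\|W^\circ\|_F\le\sqrt2(C_0+1)d_l^2 .$$
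Since $B_lz_l=\langle x,z_l\rangle x+Wz_l$, it follows that $d_{l+1}\le C_1d_l^2$.

In both cases, some branch has $d:=d_L\le2^{-2^L}$.

*Output.* In that branch, let $P$ project onto $U_L$, and let $Z$ be the minimizer in Step 4. Since $\|X-PXP\|_*\le2d$, we get $\|\mathcal A(Z-PXP)\|_1\le8md$. The matrix $Z-PXP$ has rank at most $2$, and $\alpha\le2$. Therefore
$$\|Z-X\|_F\le8d/\alpha+2d\le12d/\alpha .$$
The candidate of this branch is within $24d/\alpha$ of $X$, so by (5.4) its residual is at most $68md/\alpha$. The same bound holds for the residual of $Z_L$. Applying the definition of $\alpha$ to $Z_L-X$ proves (i).

For (ii), use (5.3) and a union bound. With probability at least $1-e^{-cm/\Lambda}$, every ordered pair $i\ne k$ has a row with $a_{ji}^2-a_{jk}^2>\sqrt\beta$.

Let $Z$ attain the minimum defining $\alpha$. We may assume $\alpha\le c_0/4$. Let $D$ retain the two diagonal entries of $Z$ that are largest in absolute value. It is a best rank-two approximation of $\operatorname{Diag}Z$, so
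$$\|Z-D\|_F\le2\|Z^\circ\|_F\le2\alpha/c_0\le1/2 .$$
Thus the largest entry of $D$ has absolute value at least $1/3$, and some row has $|a_j^\top Da_j|\ge\sqrt\beta/3$. As $Z-D$ has rank at most $4$, (5.4) gives
$$\sqrt\beta/3\le\|\mathcal A(D)\|_1\le m\alpha(1+8/c_0).$$
Finally $1/\beta\le\Lambda\le m$, which proves (ii). ∎

**5.4. Proof of Theorem 3.4(i).** The main step is an exact interpolation result.

**Proposition 5.1.** Let $b_1,\dots,b_m\in\mathbb R^{n-1}$ have i.i.d. entries distributed as $a$, with $m\le n^{2-\varepsilon}$. Let $t_j\in[0,\frac14\log n]$ be deterministic, with $\sum_j(1-t_j)^2\le(1-\varepsilon)n$. Then w.o.p. there is $X\succeq0$ such that $b_j^\top Xb_j=t_j^2$ for all $j$, and $\operatorname{tr}X=1+O_\prec(1/n)$.

*Proof.* Split the coordinates into $I_0,I_1,I_2$, with $|I_1|=|I_2|=\lfloor\varepsilon n/8\rfloor$. Write $b_j=(p_j,v_j^1,v_j^2)$ accordingly.

*Step 1: separating the small values.* Fix $0<\eta_0<1/2$ with $(1-\varepsilon)(1-\sqrt{\eta_0})^{-2}\le1-\varepsilon/2$. At most $n$ indices have $t_j^2\le\eta_0$.

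Let $\vartheta>0$ be a small constant, chosen in Step 2. By pigeonhole, there is $\eta=\eta_0\vartheta^k$ with $0\le k\le\lceil1/\vartheta\rceil$ such that at most $\vartheta n$ indices have $t_j^2\in(\vartheta\eta,\eta]$. Put $J=\{j:t_j^2\le\eta\}$. Then
$$\sum_{j\in J}t_j^2\le2\vartheta\eta n .$$
Set $f_j=\sqrt{(t_j^2-\eta)/(1-\eta)}$ for $j\notin J$, and $f_j=0$ for $j\in J$. For every $j$,
$$|1-f_j|\le|1-t_j|/(1-\sqrt\eta).$$
This is clear on $J$. Off $J$, it follows from $1-f_j^2=(1-t_j^2)/(1-\eta)$ and $1+t_j\le(1+\sqrt\eta)(1+f_j)$. Hence, for large $n$,
$$|J|+\sum_{j\notin J}(1-f_j)^2\le(1-\varepsilon/2)n\le|I_0|-\varepsilon n/5. \tag{5.6}$$

*Step 2: the rows in $J$.* Condition on these rows. Let $P$ and $V_k$ be the matrices with rows $p_j^\top$ and $(v_j^k)^\top$, $j\in J$. By (5.6) and Section 6.1, w.o.p. $P$ has full row rank, $\|P^+\|\le C/\sqrt n$ and $\|V_k\|\le C\sqrt n$. Here $P^+$ is the pseudoinverse, and $C$ does not depend on $\vartheta$. Define
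$$X_1=P^+\operatorname{Diag}(t_j^2)_{j\in J}(P^+)^\top,\qquad L_k=V_k^\top(P^+)^\top,\qquad S_k(p,v^1,v^2)=v^k-L_kp .$$
For $j\in J$, we have $p_j^\top X_1p_j=t_j^2$ and $S_kb_j=0$. Moreover $\|X_1\|\le C/n$, and a small enough $\vartheta$ gives $\operatorname{tr}X_1\le\eta/2$.

The matrix $\Sigma_k=S_kS_k^\top=I+L_kL_k^\top$ has bounded norm and trace of order $n$. Put
$$\sigma_k=\frac{\eta-\operatorname{tr}X_1}{2\operatorname{tr}\Sigma_k}\asymp\frac1n .$$

*Step 3: approximate fit of the other rows.* Let the columns of $U$ be an orthonormal basis of $\ker P$. By (5.6), Lemma 6.4 applies to the vectors $U^\top p_j$ and the values $f_j$, $j\notin J$. It gives $X_0\succeq0$ of trace one, with an error vector $r$. Consider
$$X=(1-\eta)UX_0U^\top+X_1+\sum_{k=1}^2S_k^\top(\sigma_kI+E_k)S_k,$$
where the first two terms act on $I_0$. For any symmetric $E_1,E_2$, this matrix fits the rows in $J$ exactly.

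With $E_1=E_2=0$ and $j\notin J$, we have $b_j^\top Xb_j-t_j^2=w_j^0+w_j^1+w_j^2$, where
$$w_j^0=(1-\eta)r_j+p_j^\top X_1p_j-\operatorname{tr}X_1,\qquad w_j^k=\sigma_k\big(\|S_kb_j\|_2^2-\operatorname{tr}\Sigma_k\big)\quad(k=1,2).$$
The centered quadratic forms here are $O_\prec(n^{-1/2})$ by (6.1). Together with Lemma 6.4, this gives $[w^k]\prec n^{-\varepsilon/2}$ for $k=0,1,2$.

*Step 4: exact correction.* The vector $w^0+w^2$ is independent of $(v_j^1)_{j\notin J}$, and $w^1$ is independent of $(v_j^2)_{j\notin J}$. Apply Lemma 6.5 conditionally, once on each block, with $h_j=-L_kp_j$. These shifts have norm $O(\sqrt n)$ w.o.p.

We obtain $E_1$ cancelling $w^0+w^2$, and $E_2$ cancelling $w^1$. Since $\|E_k\|\prec n^{-1-\varepsilon/2}=o(\sigma_k)$, we have $X\succeq0$. Finally,
$$\operatorname{tr}X=1+\sum_k\operatorname{tr}(E_k\Sigma_k)=1+O_\prec(1/n).\qquad∎$$

To deduce (i), condition on the first column of $A$. W.o.p. its entries are at most $\frac1{20}\log n$ in absolute value. Truncate at this level and apply Bernstein's inequality, with variance $O(n\log^2n)$. This gives
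$$\sum_j(1-|a_{j1}|)^2\le(1-\varepsilon)n+o(n)\quad\text{w.o.p.}$$
Put $\zeta=1+n^{-1/2}$ and $t_j=\zeta|a_{j1}|$. Since $m\le n^{2-\varepsilon}$, this rescaling moves the vector by $o(\sqrt n)$ in $\ell_2$.

Proposition 5.1, with $\varepsilon/2$ in place of $\varepsilon$, now gives a matrix $X$ on the coordinates $2,\dots,n$. The matrix $X/\zeta^2$ reproduces $\mathcal A(e_1e_1^\top)$ and has trace less than one. ∎

**5.5. Proof of Theorem 3.4(ii).**

*Step 1: a certificate for each coordinate.* Fix $i$, and use only the first $m_0=\lceil(1+\varepsilon)n/\gamma\rceil\le n^2$ rows. Put
$$u_j=1-|a_{ji}|,\qquad \rho=1-\varepsilon/4,\qquad s_j=\rho u_j,\qquad \lambda_j=\frac{s_j}{1-s_j}.$$
We have $\mathbb Eu_j^2=\gamma$ and $\mathbb Eu_j=\gamma/2$. Truncation and Bernstein's inequality give, w.o.p.,
$$\max_j|u_j|\le\log n,\qquad \sum u_j^2=(1+\varepsilon+o(1))n,\qquad \sum u_j=O(n).$$
Condition on column $i$, and define
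$$Y=\sum_j\lambda_ja_ja_j^\top+\kappa I,\qquad \kappa=\rho\sum_j(u_j^2-u_j)=O(n).$$
Let $Y'$ be $Y$ with row and column $i$ deleted. Let $b$ be the off-diagonal part of column $i$ of $Y$. We claim that w.o.p.
$$Y_{ii}\le0,\qquad \tfrac13\varepsilon nI\preceq Y'\preceq CnI,\qquad \|b\|_2\le Cn. \tag{5.7}$$

- The first bound follows from $\rho u(1-u)^2/(1-\rho u)\le\rho(u-u^2)$, valid for $u\le1$.
- Lemma 6.3 gives $Y'\succeq(\rho\sum u_j^2-n-n^{0.9})I$, which implies the lower bound on $Y'$.
- We have $\|\lambda\|_\infty=O(1)$, $\|\lambda\|_2=O(\sqrt n)$ and $\sum\lambda_j=\sum s_j+\sum s_j^2/(1-s_j)=O(n)$. So (6.2) gives the upper bound on $Y'$.
- Since $|\lambda_ja_{ji}|\le|u_j|$, the entries of $b$ are independent, centered and sub-Gaussian at scale $O(\sqrt n)$. This gives the last bound.

By a union bound, these certificates exist for all $i$ simultaneously.

*Step 2: locating a second solution.* Work on the event of Lemma 6.2, with $\delta$ small in terms of $\varepsilon$ and the constants of Step 1. Suppose $Z=X-xx^\top\ne0$, where $X\succeq0$ and $\mathcal A(Z)=0$.

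From $\langle A^\top A,Z\rangle=0$ we get $|\operatorname{tr}Z|\le\delta\|Z\|_*$. So $Z$ has exactly one negative eigenvalue. Scale $Z$ so that this eigenvalue is $-1$, with unit eigenvector $w$. Then $Z\succeq-ww^\top$, $\|Z\|_*\le3$ and $|\operatorname{tr}Z|\le3\delta$.

For each unit vector $u$, the matrix $Y_u$ of Lemma 6.2 is orthogonal to $Z$. Hence
$$\|2Z^\circ+(\tau-1)\operatorname{Diag}Z\|\le6\delta .$$
Taking the diagonal does not increase the operator norm, so $\|Z^\circ\|\le6\delta$.

Since $(\operatorname{Diag}Z+I)w=-Z^\circ w$, some $i$ has $Z_{ii}\le-1+6\delta$. As $Z_{ii}\ge-w_i^2$, the vector $w'$ obtained by deleting $w_i$ satisfies $\|w'\|_2^2\le6\delta$.

*Step 3: contradiction.* Take the certificate $Y$ for this $i$. Let $Z'$ be $Z$ with row and column $i$ deleted. The matrix $Z'+w'w'^\top$ is positive semidefinite, with trace at least $1-9\delta\ge1/2$. By (5.7),
$$\langle Y,Z\rangle\ge Y_{ii}Z_{ii}-12\delta\|b\|_2+\tfrac16\varepsilon n-6\delta\|Y'\|\ge\tfrac16\varepsilon n-C\delta n .$$
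But $\langle Y,Z\rangle=\kappa\operatorname{tr}Z\le C\delta n$. This is impossible for small $\delta$. ∎

## 6. APPENDIX

**6.1. Standard facts.** Let $g$ have i.i.d. entries with law in $\mathcal S(K,\tau)$, or be the coordinate vector of an orthogonal projection of such a vector. For fixed symmetric $B$, the Hanson–Wright inequality [19] gives
$$\|g^\top Bg-\operatorname{tr}B\|_{\psi_1}\le C_K\|B\|_F. \tag{6.1}$$
Let $g_j$ be independent copies of $g$, of dimension at most $n$, and let $w$ be fixed. Bernstein's inequality and a $1/4$-net give, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_jw_j(g_jg_j^\top-I)\Big\|\le C_K(\sqrt n\|w\|_2+n\|w\|_\infty). \tag{6.2}$$
We also use the following facts about matrices with such i.i.d. entries.

- If $m\ge C_{K,\delta}n$, then $\|A^\top A/m-I\|\le\delta$ with probability at least $1-e^{-c_{K,\delta}m}$ [20].
- A matrix with both dimensions at most $n$ has norm at most $C_K\sqrt n$ with probability at least $1-2e^{-n}$ [20].
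- An $N\times k$ matrix with $k\le(1-\varepsilon)N$ has least singular value at least $c\sqrt N$ with probability at least $1-2e^{-cN}$, where $c=c(K,\varepsilon)$ [21].

**6.2. Technical tools for Theorems 3.1 and 3.3.**

**Lemma 6.1.** Suppose $\mathbb Ea^4\le\tau_0$. There are $c_0,c,C$, depending only on $\tau_0$, such that for $m\ge Cn$, with probability at least $1-e^{-cm}$,
$$\|\mathcal A(Z)\|_1\ge c_0m\|Z^\circ\|_F\quad\text{for all symmetric }Z\text{ of rank at most }5 .$$

*Proof.* Fix $Z$. Averaging over random subsets gives a set $I$ of coordinates for which the block $B=Z_{I,I^c}$ satisfies $\|B\|_F\ge\|Z^\circ\|_F/2$. Split a row as $(u,w)$ along $I$, and let $Q(u,w)$ be the quadratic form of $Z$. For independent copies $u',w'$,
$$\xi:=Q(u,w)-Q(u',w)-Q(u,w')+Q(u',w')=2(u-u')^\top B(w-w').$$
We have $\mathbb E\xi^2=16\|B\|_F^2$. The fourth-moment bound for linear forms, together with Minkowski's inequality, gives $\mathbb E\xi^4\le C\|B\|_F^4$. By Paley–Zygmund, $\mathbb P(|\xi|\ge2\|B\|_F)\ge c$. The four terms in $\xi$ have the same law up to sign, so
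$$\mathbb P(|Q|\ge\|Z^\circ\|_F/4)\ge c/4 .$$

Write $Z=UV^\top$ with $U,V\in\mathbb R^{n\times5}$. The sets $\{g:(g^\top UV^\top g)^2\ge t^2\}$ are defined by a polynomial of degree four in $10n+1$ parameters. They therefore form a class of VC dimension $O(n)$ [22].

By the VC inequality [20] and bounded differences, their empirical frequencies are uniformly within $C\sqrt{n/m}+s$ of their probabilities, with probability at least $1-e^{-2ms^2}$. Take $s$ to be a small constant. ∎

The next lemma is a Lipschitz-truncation version of [1, Lemma 6.5].

**Lemma 6.2.** For $K\ge1$ and $0<\delta\le1/3$ there are $R,C,c$ with the following property. If $a\in\mathcal S(K,\tau)$ and $m\ge Cn$, then with probability at least $1-e^{-cm}$ we have $\|A^\top A/m-I\|\le\delta$, and for every unit $x$ the matrix $Y_x=\frac1m\sum_j\min\{\langle a_j,x\rangle^2,R\}a_ja_j^\top$ satisfies
$$\big\|Y_x-I-2xx^\top-(\tau-3)\operatorname{Diag}(xx^\top)\big\|\le\delta .$$

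*Proof.* The subtracted matrix equals $\mathbb E\langle a_1,x\rangle^2a_1a_1^\top$, by expanding [1, Theorem 5.1]. Put $\phi_R(t)=\min\{t^2,R\}$. For unit $x,u$, define
$$F(x,u)=\frac1m\sum_j\phi_R(\langle a_j,x\rangle)\phi_S(\langle a_j,u\rangle),\qquad F_0(u)=\frac1m\sum_j\phi_S(\langle a_j,u\rangle).$$
When $\|A^\top A/m-I\|\le\delta'\le1$, these functions and their means are Lipschitz, with constants depending only on $R$ and $S$. Hoeffding's inequality on nets of size $e^{O(n)}$ shows that both are uniformly within $\delta'$ of their means, with the required probability. On this event,
$$0\le u^\top Y_xu-F(x,u)\le R\big(\|Au\|_2^2/m-F_0(u)\big)\le R\big(2\delta'+\mathbb E(\langle a_1,u\rangle^2-S)_+\big).$$
By the sub-Gaussian tails, $\mathbb EF(x,u)\to\mathbb E\langle a_1,x\rangle^2\langle a_1,u\rangle^2$ uniformly as $R,S\to\infty$. Choose $R$ large, then $S$ large, then $\delta'$ small. ∎

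**6.3. Technical tools for Theorem 3.4.** Let $c_*>0$ be fixed. In Lemmas 6.3 and 6.4, the vectors $g_1,\dots,g_m\in\mathbb R^N$ are independent copies of a vector as in Section 6.1, with $c_*n\le N\le n$.

**Lemma 6.3.** Let $m\le n^2$, and let $s_j\in[-\log n,1)$ be deterministic with $\sum s_j^2\le4n$. Put
$$\lambda_j=\frac{s_j}{1-s_j},\qquad M=\sum_j\lambda_jg_jg_j^\top,\qquad \ell=\sum_js_j-N-n^{0.9}.$$
Then w.o.p. $M-\ell I\succ0$ and $\operatorname{tr}(M-\ell I)^{-1}\le1$.

*Proof.* Start from $H=NI$. We add the terms of $M$ one at a time, and shift $H$ by multiples of $I$, so that $H$ stays positive definite and $\operatorname{tr}H^{-1}$ never increases.

Put $\Delta=n^{0.4}$. Before each step, if $\lambda_{\min}(H)<\Delta$, replace $H$ by $H+\Delta I$. This lowers $\operatorname{tr}H^{-1}$ by at least $1/(2\Delta)$. It thus happens at most $2\Delta$ times, for a total shift of at most $2n^{0.8}$.

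Consider step $j$, and drop the index. Let $G=H^{-1}$, so that $\|G\|\le1/\Delta$ and $\|G\|_F\le\Delta^{-1/2}$. Put
$$r=\frac{g^\top G^2g}{\operatorname{tr}G^2},\qquad \delta=r(s-n^{-0.15}s^2).$$
By (6.1), w.o.p. $g^\top Gg\le1+n^{-0.19}$ and $r\le n^{0.01}$. We stop the process if either bound fails. Otherwise we replace $H$ by $H^+=H-\delta I+\lambda gg^\top$.

Let $G_\delta=(H-\delta I)^{-1}$ and $k=g^\top G_\delta g$. Since $|\delta|/\Delta\le2n^{-0.39}|s|$, we have $k\le1+n^{-0.18}$. Then
$$1+\lambda k=\frac{1+s(k-1)}{1-s}>0,$$
so $H^+\succ0$. The Sherman–Morrison formula gives
$$\operatorname{tr}(H^+)^{-1}-\operatorname{tr}G=\delta\operatorname{tr}(GG_\delta)-\frac{s}{1+s(k-1)}\,g^\top G_\delta^2g .$$
The fraction is decreasing in $k$, so it is at least $s-2n^{-0.18}s^2$. Also
$$\frac{g^\top G_\delta^2g}{\operatorname{tr}(GG_\delta)}=r\big(1+O(n^{-0.39}|s|)\big).$$
The product of these two quantities is at least $\delta$ for large $n$. Hence $\operatorname{tr}H^{-1}$ does not increase.

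Up to the stopping time, the variables $r_j-1$ are martingale differences with bounded conditional $\psi_1$ norms, by (6.1). Bernstein's inequality for martingales gives
$$\sum_j\delta_j\ge\sum_js_j-4n^{0.85}-O_\prec(\sqrt n).$$
So w.o.p. the final matrix satisfies $H\preceq M-\ell I$, which proves both claims. ∎

**Lemma 6.4.** Let $m\le n^{2-\varepsilon}$, and let $f_j\in(0,\frac12\log n]$ be deterministic with $\sum(1-f_j)^2\le(1-c_*)N$. Then w.o.p. there is $X_0\succeq0$ of trace one such that the errors $r_j=g_j^\top X_0g_j-f_j^2$ satisfy $[r]\prec n^{-\varepsilon/2}$.

*Proof.* Put $s_j=1-f_j$, and define $\lambda_j$ and $M$ as in Lemma 6.3. Let
$$H=M+\Big(N-\sum s_j\Big)I,\qquad H_j=H-\lambda_jg_jg_j^\top,\qquad \theta=(\log n)^{-2}.$$
Apply Lemma 6.3 to $s_j'=(1+\theta)s_j/(1+\theta s_j)$, whose weights are $(1+\theta)\lambda_j$. Denote the resulting barrier by $\ell'$. Then
$$N-\sum s_j+\frac{\ell'}{1+\theta}\ge\frac{\theta N}{1+\theta}-\theta\sum\frac{s_j^2}{1+\theta s_j}-n^{0.9}\ge\frac{c_*\theta N}2 .$$
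Thus w.o.p. $H\succeq\frac12c_*\theta NI$ and $\omega:=\operatorname{tr}H^{-1}\le1+\theta$. Omitting the $j$th term gives $H_j\succeq\frac13c_*\theta NI$ in the same way.

So $G=H^{-1}$ and $G_j=H_j^{-1}$ have norms $O_\prec(1/n)$. Their difference has rank at most one, and $G_j$ is independent of $g_j$. By (6.1),
$$k_j:=g_j^\top G_jg_j=\omega+O_\prec(n^{-1/2}),\qquad g_j^\top G_j^2g_j=\operatorname{tr}G^2+O_\prec(n^{-3/2}). \tag{6.3}$$
Put $d_j=1+s_j(k_j-1)=f_j\det H/\det H_j>0$ and $\chi_j=k_j/d_j$. Sherman–Morrison gives $Gg_j=f_jG_jg_j/d_j$. Therefore
$$N=\operatorname{tr}(GH)=\Big(N-\sum s_j\Big)\omega+\sum s_j\chi_j .$$
Using $\chi_j=k_j-s_j(k_j-1)\chi_j$, we rewrite this as
$$(1-\omega)\Big(N-\sum s_j^2\chi_j\Big)=\sum(s_j-s_j^2\chi_j)(k_j-\omega). \tag{6.4}$$

If $k_j\le1$, then $d_j-k_j=f_j(1-k_j)\ge0$. Otherwise $1<k_j\le1+2\theta$, and $d_j=1+o(1)$. In both cases $0\le\chi_j\le1+o(1)$. So the second factor on the left of (6.4) is at least $c_*N/2$.

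Since $\sum|s_j|\le\sqrt{mn}$, we get $1-\omega\prec n^{-\varepsilon/2}$. Consequently $d_j-1\prec|s_j|n^{-\varepsilon/2}$ and $\operatorname{tr}G^2\ge\omega^2/N\ge1/(2n)$.

Take $X_0=G^2/\operatorname{tr}G^2$. By (6.3),
$$g_j^\top X_0g_j=f_j^2d_j^{-2}\big(1+O_\prec(n^{-1/2})\big).$$
Hence $r_j\prec n^{-1/2}+|s_j|n^{-\varepsilon/2}$, which gives the claim. ∎

**Lemma 6.5.** Let $v_1,\dots,v_m$ have i.i.d. entries distributed as $a$, with dimension between $c_*n$ and $n$, and let $m\le n^{2-\varepsilon}$. Fix $w\in\mathbb R^m$, vectors $h_j$ with $\|h_j\|_2=O(\sqrt n)$, and a symmetric $\Sigma$ with $\|\Sigma\|=O(1)$. Then w.o.p. there is a symmetric $E$ such that
$$(v_j+h_j)^\top E(v_j+h_j)=w_j\ \text{ for all }j,\qquad \|E\|\prec[w]/n,\qquad \operatorname{tr}(E\Sigma)\prec[w]/n .$$

*Proof.* Choose $k=\lceil30/\varepsilon\rceil$ disjoint coordinate blocks of a common size $b\asymp n$. Restrict all vectors to one block, put $\tilde v_j=v_j+h_j$, and define the linear maps
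$$\Phi(w)=b^{-2}\sum_jw_j(v_jv_j^\top-I),\qquad (\mathcal Rw)_l=w_l-\tilde v_l^\top\Phi(w)\tilde v_l .$$
For fixed $w$ and $B$, (6.1), (6.2) and Bernstein's inequality give
$$\|\Phi(w)\|\prec[w]/n,\qquad \langle\Phi(w),B\rangle\prec\|w\|_2\|B\|_F/n^2. \tag{6.5}$$

In $\tilde v_l^\top\Phi(w)\tilde v_l$, the term $j=l$ equals $w_l(1+O_\prec(n^{-1/2}))$. For the other terms, condition on $v_l$ and apply (6.5) with $B=\tilde v_l\tilde v_l^\top$. This gives
$$(\mathcal Rw)_l\prec|w_l|n^{-1/2}+\|w\|_2/n,\qquad\text{and so}\qquad[\mathcal Rw]\prec n^{-\varepsilon/2}[w].$$

Now use the blocks in succession, applying each to the residual left by the earlier ones. That residual is independent of the new block. We obtain a block-diagonal matrix $E(w)$, linear in $w$, whose measurements equal $w-\mathcal Tw$, where $\mathcal T=\mathcal R_k\cdots\mathcal R_1$. By (6.5), $E(w)$ satisfies both required bounds. Moreover $[\mathcal Tw]\prec n^{-15}[w]$.

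These estimates also hold for the $m$ coordinate vectors, so $\|\mathcal T\|_{\ell_1\to\ell_1}\prec n^{-13}$. Put $w'=(I-\mathcal T)^{-1}w$. Then $E(w')$ has measurements exactly $w$, and $\|w'-w\|_1\prec n^{-13}[w]$. By linearity, replacing $w$ by $w'$ preserves both bounds. ∎
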